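\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\poly}{\mathrm{poly}}

\title{Solving Sparse Markov Decision Processes Faster than Value Iteration:\\
Occupancy-Weighted Laplacians and Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration solves a discounted Markov decision process (MDP) with $m$
nonzero transition probabilities and effective horizon $H=1/(1-\gamma)$ in
$\tO(mH)$ time. For sparse MDPs on $n$ states, the known worst-case
improvements rely on dense linear algebra and take at least $n^2$ time. We give
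an algorithm that solves every discounted MDP with $N$ state-action pairs to
high accuracy in $\tO(mN^{1/4}\sqrt H)$ time. When $m=O(n)$, this is
polynomially faster than both approaches for horizons between $n^{1/2}$ and
$n^{3/2}$. At $H=n$ it lowers the running time from $n^2$ to $n^{7/4}$. A second
algorithm takes $\tO(m^{3/2}N^{3/4})$ time, which is $\tO(n^{9/4})$ on sparse
MDPs, and depends only polylogarithmically on the horizon. Neither uses fast
matrix multiplication. Both replace the flow constraints of the MDP by a penalty
defined through an undirected graph Laplacian whose edge weights come from the
occupancies computed so far. Value functions have small energy in this
Laplacian, so the relaxation is accurate, and its gradient can be computed in
nearly linear time. An annealed proximal method minimizes the relaxation through
$\tO(\sqrt N)$ local problems, each of which admits Nesterov acceleration.
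\end{abstract}

\section{Introduction}

Computing a near-optimal policy in a known discounted MDP is the basic
computational problem of reinforcement learning. Let the MDP have $n$ states,
$N$ state-action pairs, $m$ nonzero transition probabilities, and effective
horizon $H=1/(1-\gamma)$. Value iteration reaches accuracy $\varepsilon$ in
$\tO(mH)$ time \citep{tseng,littman}, where $\tO$ hides polylogarithmic factors
in $mH/\varepsilon$. Many MDPs are \emph{sparse}: each state has few actions and
each action has few successors, so that $m=O(n)$. The horizon is then the only
obstacle to nearly linear time.

Two lines of work improve on value iteration. Sampling methods reduce the cost
of dense transition rows, and give no gain on sparse ones
\citep{swwy,jksw}. Interior point methods remove the polynomial dependence on
$H$, but maintain dense matrices and take at least $n^2$ time
\citep{ls15,brand,cls}. Thus, to our knowledge, value iteration has remained the
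fastest worst-case algorithm for sparse MDPs at every horizon $H\le n$, and no
subquadratic algorithm was known at $H=n$. Momentum is a natural remedy, but it
is known to replace $H$ by $\sqrt H$ only under spectral assumptions such as
reversibility \citep{goyal,akian}. Can general sparse MDPs be solved faster than
by both value iteration and dense linear algebra?

For deterministic MDPs the answer is yes. Their linear programs are generalized
flow problems, whose Newton systems reduce to Laplacian systems and can be
solved in nearly linear time \citep{daitch}. Stochastic transitions destroy this
structure. The Newton system becomes a weighted least-squares problem in the
Bellman residual, and the square of an expected temporal difference is not a
Laplacian quadratic form.

We use the fact that the \emph{expected square} of the temporal difference is a
Laplacian form. The two forms differ by a conditional variance, familiar as the
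double-sampling bias of residual minimization \citep{baird}. If the weights are
occupancies, this variance telescopes, and its total for a bounded value
function does not grow with the horizon. We can therefore add a small constant
multiple of the Laplacian form to the Lagrangian of the MDP while changing its
value by only a small constant. The resulting objective is smooth enough for
acceleration, but only while the occupancy stays within a constant factor of its
current value. We connect these local regions by annealing, and we pass from
constant to high accuracy by iterative refinement.

\textbf{Contributions.}
We answer the question above affirmatively, with no assumption on the transition
structure.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt,topsep=2pt]
\item \textbf{An annealed proximal method.}
We minimize a class of relaxed planning objectives in $\tO(\sqrt N)$
trust-region steps and recover an exactly feasible dual solution
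(Theorem~\ref{thm:anneal}).

\item \textbf{Square-root dependence on the horizon.}
Weighting the Laplacian by the current occupancy gives running time
$\tO(mN^{1/4}\sqrt H)$ (Theorem~\ref{thm:sqrt}).

\item \textbf{Polylogarithmic dependence on the horizon.}
Weighting it by the squared running maximum of the occupancies gives running
time $\tO(m^{3/2}N^{3/4})$ (Theorem~\ref{thm:free}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & General MDP & Sparse MDP, $m=O(n)$\\
\midrule
Value iteration \citep{tseng,littman} & $mH$ & $nH$\\
Variance-reduced value iteration \citep{jksw} & $m+NH^2$ & $nH^2$\\
Interior point \citep{ls15} & $\sqrt n\,(m+n^2)$ & $n^{5/2}$\\
Interior point \citep{brand} & $Nn+n^{5/2}$ & $n^{5/2}$\\
Interior point, fast matrix products \citep{cls,alman} & $N^{2.372}$ & $n^{2.372}$\\
\midrule
Theorem~\ref{thm:sqrt} & $mN^{1/4}\sqrt H$ & $n^{5/4}\sqrt H$\\
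Theorem~\ref{thm:free} & $m^{3/2}N^{3/4}$ & $n^{9/4}$\\
\bottomrule
\end{tabular}
\caption{Running times up to polylogarithmic factors. The exponent $2.372$ uses
the matrix multiplication bound of \citep{alman}. Better bounds on matrix
multiplication cannot take that row below $n^2$, whereas
Theorem~\ref{thm:sqrt} is subquadratic on sparse MDPs for
$H\le n^{3/2-\Omega(1)}$.}
\end{table}

\subsection{Related Work}

\textbf{Dynamic programming and its acceleration.}
Policy iteration is strongly polynomial for a fixed discount factor \citep{ye},
but can take exponentially many iterations when the discount is part of the
input \citep{hollanders}. Goyal and Grand-Cl\'ement \citep{goyal} obtain a
$\sqrt H$ rate for evaluating a policy with a reversible chain, and Akian et
al.\ \citep{akian} treat other spectral conditions. Methods whose iterates lie
in the span of past Bellman updates need $\Omega(H)$ iterations on sufficiently
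large MDPs \citep{goyal,leeryu}. Our algorithms solve linear systems, so these
lower bounds do not apply to them.

\textbf{Laplacian methods.}
Symmetric diagonally dominant systems can be solved in nearly linear time
\citep{st}. Daitch and Spielman \citep{daitch} use this inside an interior point
method for generalized flows, which is the closest precedent for our work.
Directed Laplacian solvers evaluate a fixed policy in nearly linear time
\citep{directed}, but do not reduce the number of policy improvements. Systems
only slightly more general than Laplacians are as hard as arbitrary sparse
systems \citep{kz}, which is a reason to relax the Newton system of the MDP.
Lemma~\ref{lem:sinh} is an elementary substitute for the box-constrained solver
of \citep{cmtv}.

\textbf{Variance bounds, occupancy weights and regularization.}
The telescoping of conditional variances is classical \citep{sobel} and is
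central to sample complexity bounds \citep{azar}. Our first relaxation is a
quadratic analogue of risk-sensitive control \citep{howard}, and the second
rests on a discrete version of Tanaka's local-time formula. Weighting Bellman
regressions by the current occupancy, and joining locally convergent stages by
annealing, are techniques that van der Laan and Kallus \citep{vdlk} use to
stabilize soft fitted $Q$-iteration. Our outer loop is a Bregman proximal point
method \citep{ct}, with the $\sqrt N$ step count of path following
\citep{renegar}. Its regularizer combines occupancy entropy \citep{peters} with
a logarithmic barrier, a combination used for bandits in \citep{bcl}.

\section{Preliminaries}

\subsection{Discounted Planning as a Linear Program}
\label{sec:lp}

Let $\mathcal S$ be the set of $n$ states. Index the state-action pairs by
$i\in\{1,\dots,N\}$, and let $s_i$ be the state of pair $i$. Every state has at
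least one action. We minimize costs $c_i\ge0$ and represent discounting by a
terminal state $\dagger$. Pair $i$ has a successor distribution $p_i$ on
$\mathcal S\cup\{\dagger\}$ with $p_i(\dagger)\ge1/H$. A $\gamma$-discounted MDP
with kernel $P$ corresponds to $p_i(s')=\gamma P(s'\mid i)$. Let $d_i$ be the
support size of $p_i$ and $m:=\sum_id_i$. This is at most twice the number of
nonzero entries of $P$.

Every function $u:\mathcal S\to\mathbb R$ is extended by $u(\dagger)=0$. For
$S'\sim p_i$, define
\[
\Delta_iu:=u(s_i)-u(S'),\qquad
(Au)_i:=\E[\Delta_iu],\qquad
Q_i(u):=\E[(\Delta_iu)^2].
\]
Here $A$ is an $N\times n$ matrix, and $A\one\ge\one/H$. The optimal value
$V^\star\ge0$ is the unique solution of
$V(s)=\min_{i:s_i=s}\{c_i+\E_{p_i}V(S')\}$. Call $u$ \emph{feasible} if
$Au\le c$. The function $V^\star$ is feasible. By monotonicity of the Bellman
operator, every feasible $u$ satisfies $u\le V^\star$, and the pointwise maximum
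of feasible functions is feasible. For an initial distribution $\rho$,
\begin{equation}
\label{eq:lp}
\rho\cdot V^\star
=\max\{\rho\cdot u:Au\le c\}
=\min\{c\cdot x:A^\top x=\rho,\ x\ge0\},
\end{equation}
where $x$ is an unnormalized occupancy measure \citep{puterman}.

Given costs in $[0,1]$ and $\varepsilon\in(0,1/2)$, we seek a deterministic
policy whose value is within $\varepsilon$ of $V^\star$ at every state. It
suffices to approximate $V^\star$ uniformly within $\varepsilon/(2H)$ and act
greedily \citep{singh}. If $u$ is feasible, replacing $c$ by $c-Au\ge0$ changes
the optimal value to $V^\star-u$. Also, if $V^\star\le b$, deleting the pairs
with $c_i>b$ does not change $V^\star$. Rescaling the costs therefore reduces
the problem to $O(\log(nH/\varepsilon))$ instances of either of the following
tasks.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt,topsep=2pt]
\item \emph{Uniform halving.} Given $c\in[0,1]^N$ with $V^\star\le1$, find a
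feasible $u$ with $V^\star-u\le1/2$.
\item \emph{Average halving.} Given $c\in[0,n]^N$ with $\rho\cdot V^\star\le1$
for the uniform distribution $\rho$, find a feasible $u$ with
$\rho\cdot(V^\star-u)\le1/2$.
\end{itemize}

\textbf{Conventions.}
We count arithmetic operations and evaluations of elementary functions on real
numbers. Let $M:=\max\{mH,M_0\}$ and $\ell:=\log M$, where $M_0$ is a
sufficiently large absolute constant. The symbol $\lesssim$ hides absolute
constants that do not depend on $M_0$, and $\poly$ means $M^{O(1)}$. An error is
\emph{negligible} if, for any prescribed constant $C$, it can be made at most
$M^{-C}$ at the cost of a constant factor in running time.

We use the following result of Spielman and Teng \citep{st}. Given a positive
definite, symmetric, diagonally dominant matrix $L$ with $O(m)$ nonzero entries,
a vector $b$, and $\xi\in(0,1/2)$, one can compute $v$ with
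$\|v-L^{-1}b\|_L\le\xi\|L^{-1}b\|_L$ in expected time
$m\log^{O(1)}(2m)\log(1/\xi)$. All our systems have eigenvalues in
$[1/\poly,\poly]$ and right-hand sides of norm at most $\poly$. We can thus
solve them with negligible error, and verify this from the residual, in expected
time $\tO(m)$. We call this operation a \emph{solve}.

\subsection{Occupancy-Weighted Laplacians: Intuition and Relaxed Objective}

Newton methods for \eqref{eq:lp} must invert matrices of the form
$A^\top\diag(x)A$, for which no nearly linear time solver is known. Consider
instead the matrix $L_x$ defined by
\[
u^\top L_xu:=\sum_ix_iQ_i(u)
=\sum_ix_i(Au)_i^2+\sum_ix_i\Var_{p_i}\{u(S')\}.
\]
This is the Laplacian, grounded at $\dagger$, of an undirected graph with an
edge of weight $x_ip_i(s')$ between $s_i$ and $s'$. It is diagonally dominant
and has $O(m)$ nonzero entries.

We relax the constraint $A^\top x=\rho$ by subtracting $\frac\theta2u^\top L_xu$
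from the Lagrangian $c\cdot x+u\cdot(\rho-A^\top x)$ and maximizing over $u$.
The identity
\[
Q_i(V)=2V(s_i)(AV)_i-(AV^2)_i
\]
explains why little is lost. If $x$ is an exact occupancy and $V$ is feasible
with values in $[0,1]$, summing against $x$ gives
$V^\top L_xV\le2c\cdot x$, even though $x$ may have total mass $H$. Hence
$\theta$ can be a constant. As long as the maximizer $u$ is bounded, the relaxed
objective has Hessian of order at most $\diag(1/x)$.

This bound is not uniform in $x$, so acceleration applies only in a
multiplicative neighborhood of the current point. Our regularizer has one term
for each of the two resulting needs. A logarithmic barrier limits the number of
neighborhoods to $\tO(\sqrt N)$. An entropy term, scaled to cause no more bias
than the barrier, gives each local problem condition number
$\tO(1+H/\sqrt N)$. For $H\ge\sqrt N$, the total number of solves is then about
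$\sqrt N\cdot(H/\sqrt N)^{1/2}=N^{1/4}\sqrt H$.

\section{The Annealed Proximal Method}
\label{sec:method}

The method takes a distribution $\rho$ and a \emph{relaxation}. A relaxation is
a sequence of convex, twice continuously differentiable functions
$h_k:(0,\infty)^N\to[0,\infty)$, together with dual maps
$u_k:(0,\infty)^N\to\mathbb R^n$. Both $h_k$ and $u_k$ may depend on the iterates
$x_0,\dots,x_k$. Section~\ref{sec:time} gives our two choices.

Set $\lambda:=N/H$ and $\tau:=1/(N\ell^2)$, and define
\[
\varphi(z):=(z-1)\log z\ge0,\qquad
R(x):=\sum_i\varphi(\lambda x_i),\qquad
F_k:=h_k+\tau R.
\]
Then $\varphi'(z)=\log z+1-1/z$ and
\begin{equation}
\label{eq:hessR}
\nabla^2R(x)=\diag\left(\frac{\lambda}{x_i}+\frac1{x_i^2}\right).
\end{equation}
Let $D(x,y):=R(x)-R(y)-\nabla R(y)\cdot(x-y)$, and let
$\mathcal B_k:=\{x:\|x/x_k-\one\|_\infty\le1/2\}$, with coordinatewise division.

Start from $x_0:=M^{-3}\one$, $\bar u_0:=0$ and $W_0:=1$. While $W_k>M^{-5}$,
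perform the following two operations.

\textbf{Proximal step.}
For $\beta=N^{-1/2},N^{-1/2}/2,N^{-1/2}/4,\dots$, use accelerated gradient
descent to compute a point $\widehat x\in\mathcal B_k$ at negligible distance from
\begin{equation}
\label{eq:prox}
x^\beta:=\argmin_{x\in\mathcal B_k}G_\beta(x),
\qquad
G_\beta(x):=F_k(x)+\frac\tau\beta D(x,x_k).
\end{equation}
Accept the first $\beta$ for which $\|\widehat x/x_k-\one\|_\infty\le1/4$, and
set $x_{k+1}:=\widehat x$. The step is \emph{full} if $\beta=N^{-1/2}$ and
\emph{short} otherwise.

\textbf{Dual averaging.}
With $\alpha_k:=\beta/(1+\beta)$, set
\[
\bar u_{k+1}:=(1-\alpha_k)\bar u_k+\alpha_ku_k(x_{k+1}),
\qquad
W_{k+1}:=(1-\alpha_k)W_k.
\]

When the loop ends, after $K$ steps, return $x_K$ and
\begin{equation}
\label{eq:output}
u:=\bar u_K-H\,\|(A\bar u_K-c)_+\|_\infty\,\one.
\end{equation}
Since $A\one\ge\one/H$, this $u$ is exactly feasible.

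\section{Convergence Analysis}

We analyze one proximal step and then the whole sequence. Throughout this
section, $0\le c_i\le M$.

\subsection{One Step inside the Trust Region}

The relaxation must satisfy three conditions.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,leftmargin=2.5em]
\item\label{c:mono}
\textbf{Monotonicity and initial value.}
We have $h_{k+1}\le h_k$, and $h_0(x_0)\le B$ for some $1\le B\lesssim\ell$.

\item\label{c:dual}
\textbf{Dual inequalities.}
For every $x$,
\[
\nabla h_k(x)\le c-Au_k(x),
\qquad
h_k(x)\le\rho\cdot u_k(x)+x\cdot\nabla h_k(x).
\]

\item\label{c:smooth}
\textbf{Local curvature and evaluation.}
There is $\Lambda\le\poly$ such that the following holds whenever all entries of
$x_0,\dots,x_k$ are at most $M^2$. For $x\in\mathcal B_k$,
\[
\nabla^2h_k(x)\preceq\Lambda\nabla^2R(x_k),
\qquad
\|u_k(x)\|_\infty+\|\nabla h_k(x)\|_\infty\le\poly,
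\]
and $u_k(x)$ and $\nabla h_k(x)$ can be computed with negligible error by
$O(\ell)$ solves and $O(m\ell)$ further operations.
\end{enumerate}

Condition~\ref{c:dual} holds when $h_k$ is the maximum of a penalized
Lagrangian, as in both of our applications. The parameter $\Lambda$ determines
the cost of a step. Write $Y_k:=-\tau\nabla R(x_k)$, so that $x_k$ minimizes
$Y_k\cdot x+\tau R(x)$.

\begin{lemma}[One proximal step]
\label{lem:step}
Assume Condition~\ref{c:smooth}. Suppose that the entries of $x_0,\dots,x_k$ lie
in $[1/\poly,M^2]$ and that $F_k(x_k)\le B+1$. Then step $k$ uses
$\tO(1+\Lambda^{1/2}N^{1/4})$ solves and, up to negligible errors,
\begin{align}
Y_{k+1}&=(1-\alpha_k)Y_k+\alpha_k\nabla h_k(x_{k+1}),
\label{eq:mirror}\\
F_k(x_{k+1})&\le F_k(x_k)-\frac{\tau\sqrt N}{16200}\,
\mathbb I\{\text{step $k$ is short}\}.
\label{eq:descent}
\end{align}
\end{lemma}

Thus a step either makes a fixed amount of progress on $W_k$ or decreases the
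objective by a fixed amount.

\subsection{Global Convergence by Annealing}

By \eqref{eq:mirror}, $Y_k$ equals $W_kY_0$ plus a weighted sum of gradients of
the relaxation. The term $W_kY_0$ acts as a toll on every state-action pair. It
is initially large enough to keep the occupancy near zero, and the method
anneals it away geometrically. Once the toll is gone, the averaged dual iterate
is almost feasible.

\begin{theorem}[Convergence of the annealed proximal method]
\label{thm:anneal}
Assume Conditions~\ref{c:mono}--\ref{c:smooth}. The method stops after
$K=\tO(\sqrt N)$ steps and takes expected time
\[
\tO\bigl(m\{\sqrt N+N^{3/4}\Lambda^{1/2}\}\bigr).
\]
Its iterates satisfy $h_k(x_{k+1})\le B+1$ for all $k<K$, and its output $u$ is
feasible with
\begin{equation}
\label{eq:gap}
\rho\cdot u\ge h_K(x_K)-O(1/\ell).
\end{equation}
\end{theorem}

The error in \eqref{eq:gap} is below any fixed constant when $M_0$ is large. It
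remains to construct relaxations for which $\Lambda$ is small and $h_K(x_K)$
cannot be much smaller than $\rho\cdot V^\star$.

\section{Running-Time Guarantees}
\label{sec:time}

\subsection{Square-Root Dependence on the Horizon}

Let $c\in[0,1]^N$ and $\theta_1:=10^{-6}$. We use the same function at every
step:
\begin{equation}
\label{eq:h1}
h(x):=\max_{u}\left\{
c\cdot x+u\cdot(\rho-A^\top x)-\frac{\theta_1}2u^\top L_xu
-\frac{\theta_1}n\sum_s\bigl(\cosh u(s)-1\bigr)\right\}.
\end{equation}
The dual map $u(x)$ is the maximizer. The last term keeps its entries of order
at most $\ell$.

\begin{lemma}[The occupancy-weighted relaxation]
\label{lem:h1}
For every distribution $\rho$, the relaxation \eqref{eq:h1} satisfies
Conditions~\ref{c:mono}--\ref{c:smooth} with $\Lambda\lesssim\ell^2H/N$.
Moreover, if $x>0$ and $V:\mathcal S\to[0,8]$ satisfy
\begin{equation}
\label{eq:sub}
\sum_{i:s_i=s}x_i\{c_i-(AV)_i\}\ge0\qquad\text{for every }s,
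\end{equation}
then $h(x)\ge\rho\cdot V-1/200$.
\end{lemma}

Taking $V=V^\star$ shows that the output of the method is accurate on average
under $\rho$. To obtain uniform accuracy we must also learn at which states it
is accurate. Inequality \eqref{eq:sub} involves only the policy induced by $x$,
and this lets a second run of the method compute an upper bound on $V^\star$.
The two bounds nearly agree on half of the states under consideration, so
$O(\log n)$ repetitions suffice.

\begin{theorem}[Square-root dependence on the horizon]
\label{thm:sqrt}
For every discounted MDP with costs in $[0,1]$, a policy that is
$\varepsilon$-optimal at every state can be computed in expected time
\[
mN^{1/4}\sqrt H\cdot\log^{O(1)}(2mH)\,\log(1/\varepsilon).
\]
\end{theorem}

The bound improves on value iteration by a factor of $(H/\sqrt N)^{1/2}$, up to
logarithms. It requires no reversibility, mixing or coverage assumption.

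\subsection{Polylogarithmic Dependence on the Horizon}

When $H$ is very large, the entropy term in \eqref{eq:hessR} is weak, and we
match the Laplacian to the barrier term instead. Consider an instance of average
halving. Let $X_{k,i}:=\max\{1/n,x_{0,i},\dots,x_{k,i}\}$ and
$\theta_2:=1/3200$, and define
\begin{align}
\mathcal E_k(u)&:=\frac1m\sum_id_iX_{k,i}^2
\sum_{s'\in\mathcal S\cup\{\dagger\}}p_i(s')^2\{u(s_i)-u(s')\}^2,\notag\\
h_k(x)&:=\max_u\left\{c\cdot x+u\cdot(\rho-A^\top x)
-\frac18(\rho\cdot u)^2-\theta_2\mathcal E_k(u)\right\}.
\label{eq:h2}
\end{align}
The dual map $u_k(x)$ is again the maximizer. The weights are fixed during each
step, which makes $h_k$ convex. They never decrease, which makes the sequence
$h_k$ monotone.

\begin{lemma}[The running-maximum relaxation]
\label{lem:h2}
The relaxation \eqref{eq:h2} satisfies Conditions~\ref{c:mono}--\ref{c:smooth}
with $B=3$ and $\Lambda\lesssim m$. Moreover, throughout the method,
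\begin{equation}
\label{eq:local}
X_{k,i}\,\E|\Delta_iV^\star|\le20\qquad\text{for every }i\text{ and }k\le K.
\end{equation}
\end{lemma}

By \eqref{eq:local}, a pair can receive a large occupancy only if $V^\star$
varies little across its transitions. The increasing weights therefore never
place a large penalty on $V^\star$.

\begin{theorem}[Polylogarithmic dependence on the horizon]
\label{thm:free}
For every discounted MDP with costs in $[0,1]$, a policy that is
$\varepsilon$-optimal at every state can be computed in expected time
\[
m^{3/2}N^{3/4}\cdot\log^{O(1)}(2mH)\,\log(1/\varepsilon).
\]
\end{theorem}

Together with value iteration, the two theorems solve sparse MDPs in time
$\tO(\min\{nH,\ n^{5/4}\sqrt H,\ n^{9/4}\})$.

\section{Discussion}

Planning with stochastic transitions can be reduced to undirected Laplacian
systems, even though its Newton systems are not of this form. The missing term
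is a conditional variance, and occupancy weighting makes it inexpensive to add.
The reduction beats both value iteration and dense linear algebra on sparse MDPs
over a polynomial range of horizons.

The results have limits. They do not improve on value iteration when
$H\le\sqrt N$, or on the best known bounds for fully dense MDPs. The constants
and logarithmic factors are large, and we make no claim about practical
performance. The main remaining question is whether the factor $N^{1/4}$ can be
removed. It is the square root of the number of trust regions, so an
$\tO(m\sqrt H)$ bound would seem to require acceleration that survives large
changes in the occupancy.

\clearpage
\appendix

Appendix~\ref{app:method} analyzes the annealed proximal method.
Appendices~\ref{app:sqrt} and~\ref{app:free} verify its conditions for the two
relaxations and derive the running times.

\section{Proofs for the Annealed Proximal Method}
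\label{app:method}

We use Nesterov's method with approximate gradients in the following form
\citep{daspremont,dgn}. Let $f$ be convex and $L$-smooth on a box $\mathcal B$
in a diagonal Euclidean norm, with minimizer $y^\star$. Suppose gradients at
points of $\mathcal B$ are available with error at most $\xi$ in the dual norm.
Starting from $y\in\mathcal B$, $j$ iterations return a point of $\mathcal B$
with suboptimality
\[
O\bigl(L\|y-y^\star\|^2/j^2+j\xi\operatorname{diam}\mathcal B\bigr).
\]
Each iteration uses one gradient and $O(N)$ further operations. If $f$ is also
$\mu$-strongly convex, then $j=O(\sqrt{L/\mu})$ iterations halve the squared
distance to $y^\star$, up to an additive
$O(j\xi\operatorname{diam}\mathcal B/\mu)$. When $L$, $1/\mu$ and the diameter
are at most $\poly$ and $\xi$ is negligible, $O(\ell)$ restarts therefore reach
negligible distance from $y^\star$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
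Write $\|\delta\|_k^2:=\delta^\top\nabla^2R(x_k)\delta$. By \eqref{eq:hessR},
$\|\delta/x_k\|_\infty\le\|\delta\|_k$, and on $\mathcal B_k$ we have
$\frac49\nabla^2R(x_k)\preceq\nabla^2R(x)\preceq4\nabla^2R(x_k)$. Consequently,
\begin{equation}
\label{eq:D}
\tfrac29\|x-x_k\|_k^2\le D(x,x_k)\le2\|x-x_k\|_k^2,
\qquad x\in\mathcal B_k.
\end{equation}
Since $G_\beta(x^\beta)\le G_\beta(x_k)=F_k(x_k)$ and $F_k\ge0$,
\begin{equation}
\label{eq:move}
\frac{2\tau}{9\beta}\|x^\beta-x_k\|_k^2\le F_k(x_k)-F_k(x^\beta)\le B+1.
\end{equation}

\emph{Cost.}
If $\beta\le\tau/\{200(B+1)\}$, then \eqref{eq:move} gives
$\|x^\beta-x_k\|_k\le3/20$, so $\beta$ is accepted. Hence $O(\ell)$ values of
$\beta$ are tried, and all are at least $1/\poly$. In the norm $\|\cdot\|_k$, the
function $G_\beta$ is $\frac{4\tau}{9\beta}$-strongly convex and
$(\Lambda+8\tau/\beta)$-smooth on $\mathcal B_k$, because $\beta\le1$. Its
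condition number is therefore
\[
O(1+\Lambda\beta/\tau)=O(1+\Lambda\sqrt N\ell^2).
\]
The restarted accelerated method and Condition~\ref{c:smooth} give the stated
number of solves.

\emph{The update of $Y_k$.}
For the accepted $\beta$, the point $x^\beta$ is in the interior of
$\mathcal B_k$, so $\nabla G_\beta(x^\beta)=0$. With
$Y:=-\tau\nabla R(x^\beta)$, this equation reads
\[
(1+\beta)Y=Y_k+\beta\nabla h_k(x^\beta).
\]
The gradients and Hessians of $h_k$ and $R$ have norm at most $\poly$ on
$\mathcal B_k$. Replacing $x^\beta$ by $x_{k+1}$ thus changes this equation, and
the value of $F_k$, negligibly. This proves \eqref{eq:mirror}. Together with
\eqref{eq:move}, it also proves \eqref{eq:descent} for a full step.

\emph{Short steps.}
If the step is short, then $2\beta$ was rejected. Hence
$\delta:=x^{2\beta}-x_k$ satisfies $\|\delta\|_k\ge1/5$. Applying
\eqref{eq:move} at $2\beta$ gives
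$F_k(x_k)-F_k(x_k+\delta)\ge\frac{\tau}{9\beta}\|\delta\|_k^2$. For $t=1/36$,
convexity of $F_k$ and \eqref{eq:D} now give
\[
F_k(x^\beta)\le G_\beta(x_k+t\delta)
\le F_k(x_k)-\frac\tau\beta\Bigl(\frac t9-2t^2\Bigr)\|\delta\|_k^2
\le F_k(x_k)-\frac{\tau}{648\cdot25\,\beta}.
\]
Since $1/\beta\ge\sqrt N$, this proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Write $z_k:=\lambda x_k$, and note that $\tau\lambda=1/(H\ell^2)$. The errors in
Lemma~\ref{lem:step} and in the evaluation of $u_k(x_{k+1})$ enter the
recursions below additively. Over at most $M^2$ steps their total is negligible,
and we omit them from the displays.

\emph{Bounds on the iterates.}
The entries of $z_0$ lie in $[M^{-4},M^{-2}]$. Hence
$\tau R(x_0)\le4/\ell\le1/2$ and $0\le Y_{0,i}\le2\tau M^3\le M^3$. In
particular, $F_0(x_0)\le B+1/2$. We show by induction that the hypotheses of
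Lemma~\ref{lem:step} hold at every step $k\le M^2$.

Suppose they hold through step $k$. By \eqref{eq:descent} and
Condition~\ref{c:mono},
\begin{equation}
\label{eq:chain}
F_{k+1}(x_{k+1})\le F_k(x_{k+1})\le F_k(x_k)\le\dots\le F_0(x_0).
\end{equation}
Including the errors, all these values are at most $B+1$. Since $h_k$ and
$\varphi$ are nonnegative, $h_k(x_{k+1})\le B+1$ and
$\tau\varphi(z_{k+1,i})\le B+1$. As $\varphi(z)\ge z-1$ for $z\ge3$, we obtain
$z_{k+1,i}\lesssim N\ell^3$. Therefore $x_{k+1,i}\lesssim H\ell^3$, which gives
$x_{k+1,i}\le M^2$.

For the lower bound, \eqref{eq:mirror} shows that $Y_{k+1}$ is a convex
combination of $Y_0$ and gradients of the relaxation. By
Condition~\ref{c:smooth}, its entries are at most $\poly$, with an exponent
independent of $k$. For $z<1$ we have $-\varphi'(z)\ge1/z-1$. Hence
\[
1/z_{k+1,i}\le1+\|Y_{k+1}\|_\infty/(\tau\lambda)\le\poly.
\]
This completes the induction.

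\emph{Number of steps.}
A full step divides $W_k$ by $1+N^{-1/2}$, so there are $O(\sqrt N\ell)$ full
steps. By \eqref{eq:descent}, \eqref{eq:chain} and $F_k\ge0$, there are
$O(B/(\tau\sqrt N))=O(\sqrt N\ell^3)$ short steps. The method therefore stops
after $K\lesssim\sqrt N\ell^3$ steps, which is fewer than $M^2$.
Lemma~\ref{lem:step} gives the running time.

\emph{Size of the feasibility correction.}
Equation~\eqref{eq:mirror} and the first inequality of Condition~\ref{c:dual}
give, by induction,
\[
Y_k\le W_kY_0+(1-W_k)c-A\bar u_k.
\]
Since $c\ge0$ and $W_K\le M^{-5}$, it follows that
\[
(A\bar u_K-c)_i\le W_KY_{0,i}+\tau\lambda\varphi'(z_{K,i})
\le M^{-2}+\frac{1+\log z_{K,i}}{H\ell^2}
\lesssim\frac1{H\ell}.
\]
Thus the output \eqref{eq:output} satisfies
$\rho\cdot u\ge\rho\cdot\bar u_K-O(1/\ell)$.

\emph{Dual objective.}
Define
\[
\Gamma_k:=\rho\cdot\bar u_k+\min_{x>0}\{Y_k\cdot x+\tau R(x)\}.
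\]
The minimum is attained at $x_k$, and $\Gamma_0\ge0$. By \eqref{eq:mirror} and
the second inequality of Condition~\ref{c:dual},
\begin{align*}
\Gamma_{k+1}
&=(1-\alpha_k)\{\rho\cdot\bar u_k+Y_k\cdot x_{k+1}+\tau R(x_{k+1})\}\\
&\quad+\alpha_k\{\rho\cdot u_k(x_{k+1})+x_{k+1}\cdot\nabla h_k(x_{k+1})
+\tau R(x_{k+1})\}\\
&\ge(1-\alpha_k)\Gamma_k+\alpha_kF_k(x_{k+1}).
\end{align*}
By \eqref{eq:chain}, $F_k(x_{k+1})\ge F_K(x_K)\ge h_K(x_K)$ for all $k<K$.
Unrolling the recursion gives
\[
\Gamma_K\ge(1-W_K)h_K(x_K)\ge h_K(x_K)-(B+1)M^{-5}.
\]
Finally, $\varphi(z)-z\varphi'(z)=1-z-\log z$, so
\[
\Gamma_K-\rho\cdot\bar u_K=\tau\sum_i(1-z_{K,i}-\log z_{K,i})
\lesssim\tau N\ell=1/\ell.
\]
Combining these bounds proves \eqref{eq:gap}.
\end{proof}

\section{Proofs for the Square-Root Bound}
\label{app:sqrt}

\subsection{Evaluating the Relaxation}

The maximizer in \eqref{eq:h1} solves a Laplacian system with a coordinatewise
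nonlinearity. The next lemma reduces such a system to linear ones.

\begin{lemma}[A nonlinear Laplacian system]
\label{lem:sinh}
Let $L$ be symmetric with $O(m)$ nonzero entries, nonpositive off-diagonal
entries, and $L\one\ge0$. Suppose that $\|L\|$, $\|r\|_\infty$, $w$ and $1/w$ are
at most $\poly$, where $w>0$. The equation $Lu+w\sinh u=r$ has a unique solution
$u_w$, which satisfies $\|\sinh u_w\|_\infty\le\|r\|_\infty/w$. It can be
computed with negligible error by $O(\ell)$ solves.
\end{lemma}

\begin{proof}
The equation is the optimality condition of a strongly convex function, so it
has a unique solution. At a positive maximum $s$ of $u_w$ we have
$(Lu_w)(s)\ge0$, and hence $w\sinh u_w(s)\le\|r\|_\infty$. The same argument
applies to $-u_w$.

For any $u$, let $T_u:=w\diag(\cosh u)$. The matrix $L+T_u$ is strictly
diagonally dominant with nonpositive off-diagonal entries, so its inverse is
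entrywise nonnegative. Since $(L+T_u)\one\ge T_u\one$,
\begin{equation}
\label{eq:maxprinciple}
\|(L+T_u)^{-1}T_u\|_{\infty\to\infty}\le1.
\end{equation}
Implicit differentiation gives
$\mathrm du_w/\mathrm d\log w=-(L+T_{u_w})^{-1}T_{u_w}\tanh u_w$. Thus $u_w$ is
$1$-Lipschitz in $\log w$ in the supremum norm.

Consider a Newton step $u^+:=u-(L+T_u)^{-1}(Lu+w\sinh u-r)$, and put
$v:=u_w-u$. Then
\[
u^+-u_w=(L+T_u)^{-1}w\{\sinh(u+v)-\sinh u-v\cosh u\}.
\]
The expression in braces is bounded coordinatewise in absolute value by
$(e^{|v|}-1-|v|)\cosh u$. By \eqref{eq:maxprinciple}, a Newton step therefore
reduces a supremum-norm error $t$ to at most $e^t-1-t$.

Start with the parameter $w':=\max\{w,10\|r\|_\infty\}$ and the estimate $0$,
whose error is at most $1/10$. Repeatedly lower $\log w'$ by $1/4$, or until
$w'=w$, and take one Newton step. An error of at most $1/4$ grows to at most
$1/2$ and then falls to at most $e^{1/2}-3/2<1/6$, plus the negligible error of
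the solve. After $O(\ell)$ steps we have $w'=w$, and $O(\ell)$ further steps make
the error negligible. Throughout,
$w\le w'\cosh u\lesssim w'+\|r\|_\infty$, so all the matrices have eigenvalues in
$[1/\poly,\poly]$.
\end{proof}

\subsection{Curvature and Accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:h1}]
Write $\theta:=\theta_1$, and let $\mathcal L(x,u)$ be the maximand in
\eqref{eq:h1}. It is affine in $x$ and strongly concave in $u$, so $h$ is convex
and smooth. Taking $u=0$ shows that $h\ge0$. At the maximizer $u=u(x)$,
\[
\nabla h(x)_i=c_i-(Au)_i-\tfrac\theta2Q_i(u),
\qquad
h(x)=\rho\cdot u+x\cdot\nabla h(x)-\tfrac\theta n\sum_s(\cosh u(s)-1).
\]
This proves Condition~\ref{c:dual}.

The maximizer solves $\theta L_xu+(\theta/n)\sinh u=\rho-A^\top x$. For
$\|x\|_\infty\le2M^2$, Lemma~\ref{lem:sinh} gives $\|u(x)\|_\infty\lesssim\ell$,
and hence the boundedness and evaluation requirements of
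Condition~\ref{c:smooth}. It also gives
\[
h(x_0)\le c\cdot x_0+\|u(x_0)\|_\infty\|\rho-A^\top x_0\|_1\lesssim\ell,
\]
which proves Condition~\ref{c:mono}.

\emph{Curvature.}
Because $\mathcal L$ is affine in $x$, implicit differentiation gives
$\nabla^2h=\mathcal L_{xu}(-\mathcal L_{uu})^{-1}\mathcal L_{ux}$. Equivalently,
\begin{equation}
\label{eq:schur}
\delta^\top\nabla^2h(x)\delta
=\max_v\{2\delta^\top\mathcal L_{xu}v+v^\top\mathcal L_{uu}v\}.
\end{equation}
Here $v^\top\mathcal L_{uu}v\le-\theta\sum_ix_iQ_i(v)$, and
\[
|(\mathcal L_{xu}v)_i|=\bigl|\E[(1+\theta\Delta_iu)\Delta_iv]\bigr|
\le(1+2\theta\|u\|_\infty)\sqrt{Q_i(v)}.
\]
Maximizing separately over each number $\sqrt{Q_i(v)}$ yields
\[
\delta^\top\nabla^2h(x)\delta
\le\frac{(1+2\theta\|u\|_\infty)^2}{\theta}\sum_i\frac{\delta_i^2}{x_i}
\lesssim\ell^2\sum_i\frac{\delta_i^2}{x_{k,i}},
\qquad x\in\mathcal B_k.
\]
By \eqref{eq:hessR}, Condition~\ref{c:smooth} holds with
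$\Lambda\lesssim\ell^2/\lambda=\ell^2H/N$.

\emph{Accuracy.}
Let $g(t):=(1-8\theta)t+\theta t^2/2$ and $f:=g\circ V$. On $[0,8]$ we have
$0\le g'\le1$, and $g(0)=0$. Hence $Q_i(f)\le Q_i(V)$ and
$(1-8\theta)V\le f\le V$. Expanding the quadratic $g$ around $V(s_i)$ gives
\[
(Af)_i=g'(V(s_i))\,(AV)_i-\tfrac\theta2Q_i(V).
\]
Therefore, with $g'_s:=g'(V(s))$,
\[
c_i-(Af)_i-\tfrac\theta2Q_i(f)
\ge(1-g'_{s_i})c_i+g'_{s_i}\{c_i-(AV)_i\}.
\]
Multiply by $x_i$ and sum over the pairs at each state. By \eqref{eq:sub} and
$c\ge0$, every such sum is nonnegative. Thus
\[
h(x)\ge\mathcal L(x,f)\ge\rho\cdot f-\theta\cosh8
\ge\rho\cdot V-\theta(64+\cosh8)\ge\rho\cdot V-\frac1{200}.\qedhere
\]
\end{proof}

\subsection{From Average to Uniform Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
If $H<\sqrt N$, then $H\le N^{1/4}\sqrt H$ and value iteration suffices. Assume
$H\ge\sqrt N$, and consider an instance of uniform halving. By
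Theorem~\ref{thm:anneal} and Lemma~\ref{lem:h1}, one run of the method takes
expected time $\tO(mN^{1/4}\sqrt H)$. For $M_0$ large enough, it returns $x>0$
and a feasible $u$ such that
\begin{equation}
\label{eq:call}
\rho\cdot V\le\rho\cdot u+\frac1{100}
\quad\text{for every }V:\mathcal S\to[0,8]\text{ satisfying \eqref{eq:sub}.}
\end{equation}

\emph{An upper bound on $V^\star$.}
Let $\pi$ choose each pair $i$ at a state with probability proportional to
$x_i$. Let $c_\pi\in[0,1]^n$ be its cost vector and $P_\pi$ its substochastic
transition matrix on $\mathcal S$. Define
\[
\widetilde P:=\diag(\one-c_\pi/8)P_\pi,
\qquad
V:=(I-\widetilde P)^{-1}c_\pi.
\]
The matrix $(I-\widetilde P)^{-1}$ is nonnegative, and
$(I-\widetilde P)\one\ge c_\pi/8$. Hence $0\le V\le8$. Also,
$V=c_\pi+\widetilde PV\le c_\pi+P_\pi V$, which is \eqref{eq:sub}. So
\eqref{eq:call} applies to $V$. Since $V^\star\le1$,
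\[
V^\star\le c_\pi+P_\pi V^\star\le\tfrac98c_\pi+\widetilde PV^\star,
\]
and therefore $V^\star\le\frac98V$.

\emph{Computing the upper bound.}
The function $Z:=\one-V/8$ takes values in $[0,1]$ and satisfies
\[
(I-\widetilde P)Z=\diag(\one-c_\pi/8)(\one-P_\pi\one)\in[0,1]^n.
\]
Thus $Z$ is the value function of an explicit one-action MDP with transition
matrix $\widetilde P$, whose parameters $m,N,H$ are no larger than the original
ones. Run the method on this MDP with the same $\rho$. Since $Z$ is feasible for
it, \eqref{eq:call} shows that the output $u'$ satisfies $u'\le Z$ and
$\rho\cdot(Z-u')\le1/100$. Put $U:=9(\one-u')$. Then
$U\ge\frac98V\ge V^\star\ge u$. Using $\rho\cdot u\le1$, we obtain
\[
\rho\cdot(U-u)
\le\frac98\Bigl(\rho\cdot u+\frac1{100}\Bigr)+\frac9{100}-\rho\cdot u
<\frac14.
\]

\emph{Covering all states.}
Maintain a set of uncertified states, initially $\mathcal S$, and let $\rho$ be
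uniform on this set. Compute $u$ and $U$ as above, and certify every state at
which $U-u\le1/2$. At such a state $V^\star-u\le1/2$. By Markov's inequality, at
least half of the uncertified states become certified. After at most
$1+\log_2n$ rounds none remain. The pointwise maximum of the computed functions
$u$ is then feasible and within $1/2$ of $V^\star$ everywhere. This solves
uniform halving, and the reduction in Section~\ref{sec:lp} completes the proof.
\end{proof}

\section{Proofs for the Polylogarithmic Bound}
\label{app:free}

\begin{proof}[Proof of Lemma~\ref{lem:h2}]
Write $\theta:=\theta_2$. By the Cauchy--Schwarz inequality on the support of
each $p_i$,
\begin{equation}
\label{eq:cs}
\sum_iX_{k,i}^2(Av)_i^2\le m\,\mathcal E_k(v).
\end{equation}
The terms with $s'=\dagger$ give $\mathcal E_k(v)\ge M^{-3}\|v\|_2^2$. Hence the
maximand in \eqref{eq:h2} is strongly concave in $u$, and $h_k$ is a convex
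quadratic. It is nonnegative, as $u=0$ shows, and nonincreasing in $k$. Its
gradient is $c-Au_k(x)$, which gives Condition~\ref{c:dual}.

Write $\mathcal E_k(u)=u^\top\widetilde L_ku$, where $\widetilde L_k$ is a
grounded Laplacian with $O(m)$ nonzero entries. Then
\[
u_k(x)=\bigl(2\theta\widetilde L_k+\tfrac14\rho\rho^\top\bigr)^{-1}
(\rho-A^\top x).
\]
Under the hypothesis of Condition~\ref{c:smooth}, this vector has norm at most
$\poly$, and the Sherman--Morrison formula computes it from two solves. By
\eqref{eq:schur} and \eqref{eq:cs},
\[
\delta^\top\nabla^2h_k\,\delta
\le\max_v\Bigl\{2\delta\cdot Av-\frac{2\theta}m\sum_iX_{k,i}^2(Av)_i^2\Bigr\}
\le\frac m{2\theta}\sum_i\frac{\delta_i^2}{x_{k,i}^2}.
\]
Thus Condition~\ref{c:smooth} holds with $\Lambda=m/(2\theta)$.

For the initial value, $X_{0,i}=1/n$ and \eqref{eq:cs} give
\[
|x_0\cdot Au|\le M^{-3}n\sqrt{Nm\,\mathcal E_0(u)}
\le M^{-1}\sqrt{\mathcal E_0(u)}.
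\]
Consequently,
\[
h_0(x_0)\le c\cdot x_0+\max_t\Bigl\{t-\frac{t^2}8\Bigr\}
+\max_t\Bigl\{\frac tM-\theta t^2\Bigr\}
\le\frac1M+2+\frac1{4\theta M^2}\le3.
\]
This proves Condition~\ref{c:mono} with $B=3$. Theorem~\ref{thm:anneal} now
applies and gives $h_k(x_{k+1})\le4$ for all $k<K$.

\emph{The bound \eqref{eq:local}.}
We use induction on $k$. Since $\rho$ is uniform and $\rho\cdot V^\star\le1$, we
have $0\le V^\star\le n$, which proves the case $k=0$. Suppose \eqref{eq:local}
holds at $k$. For $t\ge0$, let $f_t:=(V^\star-t)_+$, which vanishes at
$\dagger$. Since $|\Delta_if_t|\le|\Delta_iV^\star|$,
\[
\mathcal E_k(f_t)\le\frac1m\sum_id_i
\bigl(X_{k,i}\E|\Delta_iV^\star|\bigr)^2\le400.
\]
Also $0\le\rho\cdot f_t\le1$. Substituting $u=f_t$ in \eqref{eq:h2} therefore
gives, for every $x$,
\begin{equation}
\label{eq:test}
h_k(x)\ge\rho\cdot f_t+x\cdot(c-Af_t)-\tfrac14.
\end{equation}
Each $f_t$ is feasible. Indeed, Jensen's inequality gives
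\[
(Af_t)_i\le(V^\star(s_i)-t)_+-(\E_{p_i}V^\star(S')-t)_+
\le\bigl((AV^\star)_i\bigr)_+\le c_i.
\]
Now take $x=x_{k+1}$ in \eqref{eq:test}. Every term of $x\cdot(c-Af_t)$ is
nonnegative, so
\begin{equation}
\label{eq:each}
x_i(c-Af_t)_i\le5\qquad\text{for every $i$ and every $t\ge0$.}
\end{equation}

Fix $i$. Taking $t=n$ and $t=0$ in \eqref{eq:each} gives $x_ic_i\le5$ and
$x_i(c-AV^\star)_i\le5$, respectively. Hence $x_i|(AV^\star)_i|\le10$. Next take
$t=\E_{p_i}V^\star(S')$. For this $t$,
\[
(c-Af_t)_i=c_i-\bigl((AV^\star)_i\bigr)_++\E_{p_i}(V^\star(S')-t)_+
\ge\tfrac12\E_{p_i}|V^\star(S')-t|.
\]
By the triangle inequality and \eqref{eq:each},
\[
x_i\E|\Delta_iV^\star|
\le x_i|(AV^\star)_i|+x_i\E_{p_i}|V^\star(S')-t|\le20.
\]
Since $X_{k+1,i}=\max\{X_{k,i},x_{k+1,i}\}$, this proves \eqref{eq:local} at
$k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Run the method with the relaxation \eqref{eq:h2} on an instance of average
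halving. By Theorem~\ref{thm:anneal} and Lemma~\ref{lem:h2}, this takes expected
time $\tO(m^{3/2}N^{3/4})$. Inequality \eqref{eq:test} was derived from
\eqref{eq:local} alone, so it holds at $k=K$. Taking $t=0$ and using the
feasibility of $V^\star$ gives $h_K(x_K)\ge\rho\cdot V^\star-1/4$. By
\eqref{eq:gap}, the feasible output $u$ satisfies
\[
\rho\cdot(V^\star-u)\le\tfrac14+O(1/\ell)\le\tfrac12.
\]
This solves average halving, and the reduction in Section~\ref{sec:lp} completes
the proof.
\end{proof}

\end{document}
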